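\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}

\title{Incentive Design with Competing Coordinators: \\ Optimal Concave Redistribution in Tullock Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator whose subordinates bid in a Tullock contest can raise its chance of winning through the way it shares the prize. For one coordinator and linear costs, D\'iaz-Garc\'ia, Paarporn and Marden reduced the choice of the subordinates' valuations to a two-variable program, with the budget balanced only at equilibrium. We solve a more general problem, under complete information and in pure strategies. It allows any number of coordinators, continuously differentiable convex costs, and all mechanisms in which a subordinate's claim is nonnegative, continuous and concave in its own bid. One scalar equation assigns a winning probability to each coordinator, and these probabilities sum to one. Each coordinator can secure its probability against all budget-feasible rival mechanisms in the class, using an explicit rule that balances the budget at every bid profile. For one coordinator and linear costs we obtain the optimum in closed form for every number of players, which also corrects the earlier three-player formula. In that setting, with $k\geq2$ subordinates, the optimum exceeds the payoff of uniform valuations by a factor of at most $(1+\sqrt{k-1})^2/(1+2\sqrt{k-1})$, and this constant is sharp.
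\end{abstract}

\section{Introduction}

Many organizations compete through agents who pay for their own effort, as when a firm relies on its sales staff or a system operator on autonomous units. The Tullock contest \cite{tullock}, in which the chance of winning is proportional to the bid, is a standard model of such competition. An organization in this position does not choose the bids. It chooses how a victory is rewarded, and it can pay only what it wins.

D\'iaz-Garc\'ia, Paarporn and Marden \cite{dpm} study one such coordinator, who assigns valuations to subordinates with linear costs and faces independent opponents. Their main theorem states that optimal valuations are proportional to the square roots of the costs. This leaves a nonsmooth program in two variables, and they give explicit formulas for three players. Three questions remain. What is the optimum in a contest of arbitrary size? Can it be reached by a rule that distributes exactly the coordinator's profit at all bids, as their model requires but their optimal valuations in general do not? And what happens when the opponents have coordinators too, an extension that \cite{dpm} lists as future work?

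Two other lines of research are close. In the first, a designer controls the whole contest, typically to maximize total effort. Mealem and Nitzan \cite{mn} change the players' prize values under a balanced budget, and with Ui \cite{mnu} they study this instrument together with a biased lottery. Optimal biases are derived in \cite{franke,fuwu}. We borrow from Fu and Wu \cite{fuwu} the idea of optimizing over equilibrium winning probabilities, and from Cornes and Hartley \cite{ch} the use of shares as functions of the total bid. In the second line, competing groups divide a prize among their members. The rules studied include mixtures of equal and proportional division \cite{nitzan,nu}, fixed fractions \cite{trevisan,kk} and assignments of indivisible prizes \cite{ksc}. Our coordinators choose from an infinite-dimensional class of rules that may depend on both identities and bids.

We answer the three questions for \emph{concave} mechanisms, a class that contains all the valuation designs of \cite{dpm}. Throughout, information is complete and equilibria are pure. Our main result, Theorem~\ref{thm:main}, covers any number of coordinators and continuously differentiable convex costs. It shows that the competition in mechanisms has a value, much as a zero-sum game does: every coordinator can secure a certain winning probability with an exactly balanced rule, and these probabilities add up to one. For one coordinator and linear costs, Theorem~\ref{thm:closed} replaces the program of \cite{dpm} by a formula and proves that the square-root law is globally optimal among all concave mechanisms. Its three-player case, Theorem~\ref{thm:three}, has a regime that is missing from \cite{dpm}. Theorem~\ref{thm:gain} determines, again for one coordinator and linear costs, the largest possible gain over uniform valuations.

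\section{Multi-player Tullock Contest}\label{sec:model}

Each player $i\in\N=\{1,\dots,n\}$, $n\geq2$, chooses a bid $x_i\geq0$. We write $\alpha=\sum_{i\in\N}x_i$ for the total bid and $p_i=x_i/\alpha$ for the \emph{share}, or winning probability, of player $i$. A player with valuation $v_i>0$ has utility
\begin{equation}\label{eq:ui}
U_i(x)=v_i\,\frac{x_i}{\alpha}-g_i(x_i).
\end{equation}
At $x=0$ all shares and utilities are zero. We always assume that the cost $g_i$ is convex and continuously differentiable on $[0,\infty)$, with $g_i(0)=0$ and $g_i'>0$ on $(0,\infty)$. Costs are \emph{linear} if $g_i(x_i)=c_ix_i$, as in \cite{dpm}. After a change of variables, the choice $g_i(x_i)=c_ix_i^{1/r}$ gives the Tullock contest with exponent $r\in(0,1]$. An \emph{equilibrium} means a Nash equilibrium in pure strategies.

\subsection{Nash Equilibrium Characterization in Terms of Shares}

For $\alpha>0$ and $p_i\in[0,1)$, define
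\begin{equation}\label{eq:nu}
\nu_i(\alpha,p_i)=\frac{\alpha\, g_i'(\alpha p_i)}{1-p_i}.
\end{equation}
This function is continuous and strictly increasing in $p_i$. It is also strictly increasing in $\alpha$ when $p_i>0$. The next lemma is standard; see \cite{ch} and, for linear costs, \cite[Lemma~1]{dpm}. We write $[a]^+=\max\{a,0\}$.

\begin{lemma}\label{lm:neq}
A profile $x$ is an equilibrium for the utilities~\eqref{eq:ui} if and only if $\alpha>0$ and, for every $i$, we have $p_i<1$ and $v_i\leq\nu_i(\alpha,p_i)$, with equality when $p_i>0$. For linear costs the equilibrium is unique and $p_i=[1-c_i\alpha/v_i]^+$.
\end{lemma}

Thus $\nu_i(\alpha,p_i)$ is the valuation needed to make player $i$ hold the share $p_i$ when the total bid is $\alpha$.

\section{Multi-player Tullock Contest with Coordinators}\label{sec:coord}

Let $\T$ be a partition of $\N$ into at least two teams. Team $\K\in\T$ has a coordinator who values the prize at $v_\K>0$ and has utility $U_\K=v_\K P_\K$, where $P_\K=\sum_{i\in\K}p_i$. Before the bidding, each coordinator publicly announces a \emph{mechanism}. It gives each subordinate $i\in\K$ a \emph{claim} $\pi_i(x_\K)$ that depends on the team's bids, and the subordinate's utility becomes
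\begin{equation}\label{eq:upi}
U_i(x)=\frac{\pi_i(x_\K)}{\alpha}-g_i(x_i).
\end{equation}
Paying player $i$ a fraction $\bar v_i(x_\K)$ of $U_\K$, as in \cite{dpm}, corresponds to $\pi_i=\bar v_i\,v_\K\sum_{j\in\K}x_j$. We call a mechanism
\begin{itemize}
\item \emph{concave} if every $\pi_i$ is nonnegative, continuous, and concave in $x_i$;
\item \emph{affordable at $x$} if $\sum_{i\in\K}\pi_i(x_\K)\leq v_\K\sum_{i\in\K}x_i$;
\item \emph{valid} if this budget holds with equality at every $x$.
\end{itemize}
An independent opponent is a team of one using its only valid mechanism, which gives back~\eqref{eq:ui}.

The \emph{valuation designs} $\pi_i=v_ix_i$ of \cite{dpm} are concave, and so are fixed fractions and convex combinations of the two. More generally, a continuous nonnegative mechanism is concave whenever each expected reward $\pi_i/\alpha$ is concave in $x_i$ for all outside bids. To see this, multiply the reward by the outside total and let that total tend to infinity.

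A valuation design is valid only if $v_i=v_\K$ for all $i\in\K$, and the optimization in \cite{dpm} imposes the budget only at the equilibrium. Our upper bounds need only affordability at the equilibrium, while the mechanisms that attain them are valid.

For $p\in[0,1)^\K$ put
\[
G_\K(\alpha,p)=\sum_{i\in\K}p_i\bigl(\nu_i(\alpha,p_i)-v_\K\bigr).
\]
Call $p$ \emph{feasible at $\alpha$} if $G_\K(\alpha,p)\leq0$, and let
\begin{equation}\label{eq:R}
R_\K(\alpha)=\max\Bigl\{\sum_{i\in\K}p_i:\ p\text{ is feasible at }\alpha\Bigr\}.
\end{equation}

\begin{lemma}\label{lm:R}
The following hold for every team $\K$.

(a) The maximum in~\eqref{eq:R} is attained. Every maximizer satisfies $G_\K(\alpha,p)=0$, and $\nu_i(\alpha,0)\geq v_\K$ whenever $p_i=0$.

(b) $R_\K$ is continuous and nonincreasing, and it is strictly decreasing where it is positive. There is a unique $\alpha^*>0$ with
\begin{equation}\label{eq:alpha}
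\sum_{\K\in\T}R_\K(\alpha^*)=1.
\end{equation}

(c) Let $x\neq0$ be an equilibrium, and let the mechanism of $\K$ be concave and affordable at $x$. Then $p_i<1$ and $\pi_i(x_\K)\geq\nu_i(\alpha,p_i)x_i$ for all $i\in\K$. Hence $(p_i)_{i\in\K}$ is feasible at $\alpha$, and $P_\K\leq R_\K(\alpha)$.
\end{lemma}

Set $P_\K^*=R_\K(\alpha^*)$. We now build the mechanism that secures this share. For each team fix any maximizer $(p_i^*)_{i\in\K}$ of~\eqref{eq:R} at $\alpha^*$, and let
\[
x_i^*=\alpha^*p_i^*,\qquad
v_i^*=\begin{cases}\nu_i(\alpha^*,p_i^*)&\text{if }p_i^*>0,\\ v_\K&\text{if }p_i^*=0.\end{cases}
\]
Let $H$ and $L$ be the sets of members with $v_i^*>v_\K$ and $v_i^*<v_\K$, respectively, and put $d_i=|v_i^*-v_\K|$. By Lemma~\ref{lm:R}(a),
\[
T:=\sum_{i\in H}d_ix_i^*=\sum_{j\in L}d_jx_j^*.
\]
So either both sets are empty, or both are nonempty and $T>0$. For $i\in H$ and $j\in L$ define the transfer
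\[
\tau_{ij}(x_\K)=\frac{d_id_j}{T}\,\min\{x_i,x_i^*\}\,x_j .
\]
The \emph{cross-subsidy mechanism} of team $\K$ is
\begin{equation}\label{eq:cs}
\pi_i=\begin{cases}
v_\K x_i+\sum_{j\in L}\tau_{ij}&\text{if }i\in H,\\
v_\K x_i-\sum_{j\in H}\tau_{ji}&\text{if }i\in L,\\
v_\K x_i&\text{otherwise.}
\end{cases}
\end{equation}
At the target bids, each member receives the claim $v_i^*x_i^*$. Away from them, every subsidy is still paid in full by teammates.

In the next two subsections costs are linear, and a single coordinator $\K$ faces independent opponents. Its problem is
\begin{equation}\label{eq:opt}
\begin{aligned}
U_\K^*=\max_{\pi,\,x}\quad&v_\K P_\K\\
\text{subject to}\quad&x\text{ is an equilibrium under }\pi,\\
&\pi\text{ is concave and affordable at }x.
\end{aligned}
\end{equation}

\subsection{Incentive Design for Three Players}

We begin with two subordinates and one opponent.

\begin{theorem}\label{thm:three}
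Let $n=3$ and $\K=\{2,3\}$, with linear costs and $c_2\leq c_3$. Put $\theta=v_\K c_1/v_1$.
\begin{itemize}
\item If $\theta\leq\sqrt{c_2c_3}-c_2$, then $U_\K^*=v_\K\,\theta/(\theta+c_2)$.
\item If $\sqrt{c_2c_3}-c_2<\theta<2\sqrt{c_2c_3}$, then
\[
U_\K^*=v_\K\,\frac{2\theta+(\sqrt{c_3}-\sqrt{c_2})^2}{\theta+c_2+c_3}.
\]
\item If $\theta\geq2\sqrt{c_2c_3}$, then $U_\K^*=v_\K$.
\end{itemize}
In each case the optimum is attained both by a valuation design and by a valid concave mechanism.
\end{theorem}

For valuation designs, the last two values are due to \cite[Theorem~1]{dpm}. That theorem asserts the middle formula for all $\theta\leq2\sqrt{c_2c_3}$, which is incorrect when $\theta<\sqrt{c_2c_3}-c_2$. For example, take
\begin{equation}\label{eq:ex}
v_\K=v_1=c_1=c_2=1,\qquad c_3=100.
\end{equation}
The middle formula gives $83/102$, whereas the optimum is $1/2$. Under the valuations prescribed in \cite{dpm}, player $3$ does not bid and player $2$ is promised $83/11$ times the prize, so the budget fails.

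\subsection{Incentive Design for Any Number of Players}

Let $\K=\{1,\dots,k\}$ with $c_1\leq\dots\leq c_k$. List the ratios $c_j/v_j$ of the $m=n-k\geq1$ opponents as $w_1\leq\dots\leq w_m$, and put
\[
W_q=\sum_{j=1}^q w_j,\qquad Q(\alpha)=\sum_{j=1}^m[1-w_j\alpha]^+.
\]
For $i\in\K$ define
\[
\rho_i=\sum_{j=1}^i\Bigl(1-\sqrt{\frac{c_j}{c_i}}\Bigr),\qquad
\alpha_i=\frac{v_\K\,\rho_i}{\sum_{j=1}^i(\sqrt{c_ic_j}-c_j)},
\]
with the convention $\alpha_i=v_\K/c_1$ when $c_i=c_1$. Let $\ell$ be the number of subordinates that satisfy
\begin{equation}\label{eq:test}
\rho_i+Q(\alpha_i)<1 .
\end{equation}
Finally, set
\begin{gather*}
A=\sum_{i=1}^\ell\sqrt{c_i},\qquad C=\sum_{i=1}^\ell c_i,\qquad \Delta=\ell C-A^2\geq0,\\
B_q=\Delta+\ell v_\K W_q-(q-1)C,\qquad E_q=C+v_\K W_q .
\end{gather*}

\begin{theorem}\label{thm:closed}
Consider one coordinator, independent opponents and linear costs. Then $U_\K^*=v_\K P_\K^*$, and the valid mechanism~\eqref{eq:cs} attains this value at its unique equilibrium $x^*$. The subordinates who bid there are exactly $1,\dots,\ell$. If $\ell=0$, then $P_\K^*=0$. If $\ell\geq1$, then
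\begin{equation}\label{eq:closed}
P_\K^*=\min\Bigl\{1,\ \min_{1\leq q\leq m}\frac{B_q+\sqrt{B_q^2+4(q-1)\Delta E_q}}{2E_q}\Bigr\},
\end{equation}
and the valuation design
\begin{equation}\label{eq:beta}
v_i=\beta\sqrt{c_i},\qquad \beta=\frac{v_\K A P_\K^*}{CP_\K^*-\Delta},
\end{equation}
is also optimal and balances the budget at its equilibrium.

If $0<P_\K^*<1$, then every solution $(\pi,x)$ of~\eqref{eq:opt} has $x=x^*$ and $\pi_i(x_\K^*)=\beta\sqrt{c_i}\,x_i^*$ for all $i\in\K$.
\end{theorem}

The form $v_i=\beta\sqrt{c_i}$ was found in \cite[Theorem~2]{dpm} from first-order conditions. Theorem~\ref{thm:closed} supplies $\beta$, the optimal payoff and the set of bidders, so no optimization is left. It also shows that, when $0<P_\K^*<1$, every optimal concave mechanism must pay square-root rates at equilibrium, even if it is nonlinear.

The next result measures how much the coordinator can gain from differences in cost.

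\begin{theorem}\label{thm:gain}
In the setting of Theorem~\ref{thm:closed}, let $k\geq2$, and let $P_\K^0$ be the team's equilibrium share under the uniform valuations $v_i=v_\K$. Then
\[
P_\K^0\leq P_\K^*\leq\frac{(1+\sqrt{k-1})^2}{1+2\sqrt{k-1}}\;P_\K^0 .
\]
For each $k$, no smaller constant works for all costs, valuations and numbers of opponents.
\end{theorem}

The factor is $4/3$ for two subordinates and is asymptotic to $\sqrt k/2$. It is approached by a team in which one efficient member subsidizes $k-1$ others who would otherwise barely bid.

\subsection{Incentive Design for Competing Coordinators}

We return to arbitrary teams and to the convex costs of Section~\ref{sec:model}. A coordinator must now allow for changes in its rivals' mechanisms, and those mechanisms may admit several equilibria. The guarantee below does not depend on which equilibrium is played.

\begin{theorem}\label{thm:main}
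For any partition $\T$ into at least two teams and any costs as in Section~\ref{sec:model}, the cross-subsidy mechanisms are concave and valid, and the following hold.

(i) \emph{Guarantee.} Let team $\K$ use its cross-subsidy mechanism, and let the other teams use arbitrary concave mechanisms. Then $P_\K\geq P_\K^*$ at every equilibrium at which those mechanisms are affordable.

(ii) \emph{Implementation.} If all teams use their cross-subsidy mechanisms, then $x^*$ is the unique equilibrium.

(iii) \emph{Optimality.} Starting from (ii), let any set $\mathcal S$ of teams switch to other concave mechanisms. Then $\sum_{\K\in\mathcal S}P_\K\leq\sum_{\K\in\mathcal S}P_\K^*$ at every equilibrium at which the new mechanisms are affordable.

(iv) \emph{Uniqueness.} Let all teams use valid concave mechanisms, and consider an equilibrium whose team shares differ from $(P_\K^*)_{\K\in\T}$. Then some coordinator gains by switching to its cross-subsidy mechanism: the new contest has an equilibrium, and this coordinator is strictly better off in every one.
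\end{theorem}

Hence, when coordinators compete in valid concave mechanisms, $(v_\K P_\K^*)_{\K\in\T}$ is the only payoff vector that withstands unilateral redesign. It also withstands redesign by coalitions, since no member of a coalition can gain unless another loses.

\begin{remark}
Suppose the costs are twice differentiable on $(0,\infty)$. Then
\[
\frac{(v_i^*)^2}{\alpha^*g_i'(x_i^*)}+v_i^*\,\frac{x_i^*g_i''(x_i^*)}{g_i'(x_i^*)}
\]
is the same for all members of a team with $x_i^*>0$. Indeed, this is the derivative of $p_i\nu_i(\alpha^*,p_i)$ at $p_i^*$. If it differed between two such members, moving a little share from one to the other would give a maximizer with $G_\K<0$, contrary to Lemma~\ref{lm:R}(a). For linear costs the second term vanishes, so each team follows a square-root law with its own $\beta$.
\end{remark}

\begin{remark}\label{rmk:concave}
The optimality statements fail without a restriction on the mechanisms. In example~\eqref{eq:ex}, use a threshold contract in the spirit of \cite{holmstrom}: pay the whole profit to player $2$ if $x_2\geq9/16$, and to player $3$ otherwise. Then $x=(3/16,9/16,0)$ is an equilibrium. Player $1$ meets its first-order condition, and player $3$ is paid nothing whatever it bids. Player $2$ has utility $3/16$, is paid nothing below the threshold, and has decreasing utility above it. The team's share is $3/4>1/2$.
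\end{remark}

\section{Conclusion}

Within the class of concave mechanisms, the share that a coordinator can obtain in a Tullock contest is determined by the single equation~\eqref{eq:alpha}. The coordinator can secure that share against rival designers, and it loses nothing by balancing its budget at all bids. For one coordinator and linear costs, both the optimum and its largest advantage over uniform valuations are explicit. We leave open the case of privately known costs, and the question of what non-concave mechanisms can guarantee in all of their equilibria.

\appendix

The proofs appear in the order of the statements. The proof of Theorem~\ref{thm:main} uses only the two lemmas. Theorem~\ref{thm:closed} relies on Theorem~\ref{thm:main}, and Theorems~\ref{thm:three} and~\ref{thm:gain} rely on Theorem~\ref{thm:closed}.

\subsection{Proof of Lemma~\ref{lm:neq}}

If nobody bids, a small bid is profitable. If only one player bids, it gains by halving its bid. In every other profile $\alpha>0$ and all $p_i<1$. Then $U_i$ is concave in $x_i$, with derivative
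\[
\frac{v_i(1-p_i)}{\alpha}-g_i'(x_i)=\frac{1-p_i}{\alpha}\bigl(v_i-\nu_i(\alpha,p_i)\bigr),
\]
so the stated conditions characterize best responses. For linear costs they read $p_i=[1-c_i\alpha/v_i]^+$. The sum of these expressions falls continuously from $n$ to $0$ as $\alpha$ grows, strictly while it is positive, so it equals $1$ exactly once. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm:R}}

For $p\neq0$, the monotonicity of $\nu_i$ gives
\begin{align}
G_\K(\alpha,tp)&<t\,G_\K(\alpha,p)&&\text{for }0<t<1,\label{eq:scale}\\
G_\K(\alpha,p)&<G_\K(\alpha',p)&&\text{for }\alpha<\alpha'.\label{eq:mono}
\end{align}
Also, every $p$ that is feasible at $\alpha$ satisfies
\begin{equation}\label{eq:bound}
\frac{\alpha p_i\,g_i'(\alpha p_i)}{1-p_i}\leq|\K|\,v_\K\qquad\text{for all }i\in\K.
\end{equation}

\textbf{Part (a).} By~\eqref{eq:bound}, the coordinates of feasible vectors are bounded away from $1$, uniformly for $\alpha$ in a compact subset of $(0,\infty)$. The feasible set is therefore compact. It contains $0$, so the maximum is attained. If $G_\K(\alpha,p)<0$, any coordinate can be raised slightly without losing feasibility. If $p_i=0$ and $\nu_i(\alpha,0)<v_\K$, raising $p_i$ slightly lowers $G_\K$. Neither can happen at a maximizer.

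\textbf{Part (b).} Let $\alpha<\alpha'$. By~\eqref{eq:mono}, $R_\K(\alpha)\geq R_\K(\alpha')$. If $R_\K(\alpha')>0$, a maximizer $p$ at $\alpha'$ has $G_\K(\alpha,p)<0$. By (a) it is not a maximizer at $\alpha$, so the inequality is strict.

The uniform bound in (a) and the continuity of $G_\K$ show that limits of feasible vectors are feasible, so $R_\K$ is upper semicontinuous. If $p\neq0$ is a maximizer at $\alpha$ and $0<t<1$, then by~\eqref{eq:scale} the vector $tp$ is feasible throughout a neighborhood of $\alpha$. This gives lower semicontinuity, which is trivial where $R_\K=0$.

As $\alpha\to0$, every fixed $p\in[0,1)^\K$ becomes feasible, so $R_\K(\alpha)\to|\K|$. As $\alpha\to\infty$, \eqref{eq:bound} forces $R_\K(\alpha)\to0$. Thus $\sum_\K R_\K$ falls continuously from $n\geq2$ to $0$, strictly while it is positive, and~\eqref{eq:alpha} has a unique solution.

\textbf{Part (c).} The claims about player $i$ are clear if $x_i=0$. Let $x_i>0$, and put $u=\pi_i(x_\K)/x_i$ and $D=\alpha-x_i$. Since $\pi_i$ is concave in $x_i$ and nonnegative at $x_i=0$, a bid $y\in(0,x_i]$ earns a claim of at least $uy$. As $x_i$ is a best response, the function
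\[
y\mapsto\frac{uy}{y+D}-g_i(y)
\]
attains its maximum over $(0,x_i]$ at $x_i$. Hence $uD/\alpha^2\geq g_i'(x_i)>0$. This gives $D>0$, that is $p_i<1$, and $u\geq\nu_i(\alpha,p_i)$. Summing over the team and using affordability,
\[
\alpha\,G_\K\bigl(\alpha,(p_i)_{i\in\K}\bigr)\leq\sum_{i\in\K}\bigl(\pi_i(x_\K)-v_\K x_i\bigr)\leq0 .
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:three}}

Apply Theorem~\ref{thm:closed} with $m=1$ and $v_\K W_1=\theta$. Since $Q(\alpha)<1$ for all $\alpha>0$, player $2$ passes the test~\eqref{eq:test}. For player $3$ the two quantities in the test are $\rho=1-\sqrt{c_2/c_3}$ and $\alpha=v_\K/\sqrt{c_2c_3}$. The test becomes
\[
\bigl[1-\theta/\sqrt{c_2c_3}\bigr]^+<\sqrt{c_2/c_3},
\]
which is equivalent to $\theta>\sqrt{c_2c_3}-c_2$.

Equation~\eqref{eq:closed} reads $P_\K^*=\min\{1,(\Delta+\ell\theta)/(C+\theta)\}$. For $\ell=1$ we have $\Delta=0$ and $C=c_2$. For $\ell=2$ we have $\Delta=(\sqrt{c_3}-\sqrt{c_2})^2$ and $C=c_2+c_3$, and the fraction is at least $1$ exactly when $\theta\geq2\sqrt{c_2c_3}$. \hfill$\blacksquare$

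\subsection{Proof of Theorem~\ref{thm:closed}}

An opponent $j$ has $R_{\{j\}}(\alpha)=[1-c_j\alpha/v_j]^+$, and its cross-subsidy mechanism is $\pi_j=v_jx_j$. The statement about $U_\K^*$ and its attainment therefore follows from Theorem~\ref{thm:main}(ii) and~(iii). Writing $P=P_\K^*$, Equation~\eqref{eq:alpha} becomes
\begin{equation}\label{eq:PQ}
P+Q(\alpha^*)=1 .
\end{equation}

\textbf{Step 1: the maximizers of~\eqref{eq:R}.} Put
\[
\Gamma(p)=\sum_{i\in\K}\frac{c_ip_i}{1-p_i}.
\]
Then $p$ is feasible at $\alpha$ if and only if $\alpha\Gamma(p)\leq v_\K\sum_ip_i$. For $p\neq0$ the ratio $\Gamma(p)/\sum_ip_i$ exceeds $c_1$, and it can be arbitrarily close to $c_1$. Hence
\begin{equation}\label{eq:pos}
R_\K(\alpha)>0\iff\alpha<v_\K/c_1 .
\end{equation}

For $b>\sqrt{c_1}$ let $p_i(b)=[1-\sqrt{c_i}/b]^+$ and $\rho(b)=\sum_ip_i(b)$. The map $\rho$ is an increasing bijection from $(\sqrt{c_1},\infty)$ onto $(0,k)$. The vector $p(b)$ is the unique minimizer on $[0,1)^k$ of the strictly convex function $\Gamma(p)-b^2\sum_ip_i$. It is therefore the unique minimizer of $\Gamma$ among vectors with sum $\rho(b)$. Define
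\[
\hat\alpha(b)=\frac{v_\K\,\rho(b)}{\Gamma(p(b))},\qquad
\Gamma(p(b))=\sum_{i\in\K}\sqrt{c_i}\,[b-\sqrt{c_i}]^+ .
\]

We claim that $p(b)$ is the unique maximizer of~\eqref{eq:R} at $\hat\alpha(b)$. It is feasible, with $G_\K=0$. Let $p$ be feasible with sum at least $\rho(b)$, and choose $t\in(0,1]$ so that $tp$ has sum $\rho(b)$. By feasibility and~\eqref{eq:scale}, $\Gamma(tp)\leq\Gamma(p(b))$, with strict inequality if $t<1$. Thus $t=1$ and $p=p(b)$. In particular, $R_\K(\hat\alpha(b))=\rho(b)$.

\textbf{Step 2: the subordinates who bid.} If $P>0$, fix $b$ with $\rho(b)=P$. By Lemma~\ref{lm:R}(b), $\hat\alpha(b)=\alpha^*$, and so $p_i^*=p_i(b)$ for $i\in\K$. Thus $p_i^*>0$ if and only if $\sqrt{c_i}<b$, which holds if and only if $\rho_i<P$. The equivalence of $p_i^*>0$ and $\rho_i<P$ is trivial when $P=0$.

Next, $R_\K(\alpha_i)=\rho_i$. For $c_i>c_1$ this follows from $\alpha_i=\hat\alpha(\sqrt{c_i})$, and for $c_i=c_1$ from~\eqref{eq:pos}. By Lemma~\ref{lm:R}(b) and~\eqref{eq:pos},
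\[
\rho_i<P\iff\alpha_i>\alpha^*\iff R_\K(\alpha_i)+Q(\alpha_i)<1 .
\]
So $p_i^*>0$ exactly when~\eqref{eq:test} holds. Since $\rho_i$ is nondecreasing in $i$, these are the subordinates $1,\dots,\ell$. In particular, $P=0$ if and only if $\ell=0$.

\textbf{Step 3: the valuations.} Let $\ell\geq1$. Then $P=\ell-A/b$, so $b=A/(\ell-P)$ and
\[
0<\Gamma(p(b))=Ab-C=\frac{CP-\Delta}{\ell-P}.
\]
Therefore
\begin{equation}\label{eq:astar}
\alpha^*=\frac{v_\K P(\ell-P)}{CP-\Delta},\qquad \alpha^*b=\beta .
\end{equation}
For $i\leq\ell$ we get $\nu_i(\alpha^*,p_i^*)=\beta\sqrt{c_i}$. For $\ell<i\leq k$ we have $b\leq\sqrt{c_i}$, so $\beta\sqrt{c_i}\leq\alpha^*c_i=\nu_i(\alpha^*,0)$. By Lemma~\ref{lm:neq}, $x^*$ is the equilibrium under~\eqref{eq:beta}. The budget holds there with equality by Lemma~\ref{lm:R}(a).

\textbf{Step 4: the value.} We have $Q(\alpha)=[\max_q(q-W_q\alpha)]^+$. By~\eqref{eq:PQ}, $q-1+P\leq W_q\alpha^*$ for every $q$, with equality for some $q$ if $P<1$. Substituting~\eqref{eq:astar} and multiplying by $CP-\Delta>0$ gives
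\[
E_qP^2-B_qP-(q-1)\Delta\leq0,
\]
with the same cases of equality. So $P$ is at most the larger root of each of these quadratics. The product of the two roots is nonpositive, so in a case of equality the positive number $P$ is the larger root. Since $P\leq1$, this proves~\eqref{eq:closed}.

\textbf{Step 5: all optimal mechanisms.} Let $0<P<1$, and let $(\pi,x)$ solve~\eqref{eq:opt}. Every opponent faces a positive total of rival bids, so its first-order condition gives $p_j=[1-c_j\alpha/v_j]^+$. Hence $Q(\alpha)=1-P=Q(\alpha^*)>0$, which forces $\alpha=\alpha^*$. By Lemma~\ref{lm:R}(c), the team's shares are feasible at $\alpha^*$. They sum to $P$, so Step~1 gives $x=x^*$. Lemma~\ref{lm:R}(c) also gives $\pi_i(x_\K^*)\geq\beta\sqrt{c_i}\,x_i^*$. These lower bounds add up to the whole budget, so all are equalities. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gain}}

The uniform design is concave and valid, so $P_\K^0\leq P_\K^*$. Its total bid $\alpha^0$ satisfies $1\leq R_\K(\alpha^0)+Q(\alpha^0)$ by Lemma~\ref{lm:R}(c), so $\alpha^0\leq\alpha^*$. With $\delta_i=[1-c_i\alpha^*/v_\K]^+$, Lemma~\ref{lm:neq} then gives $P_\K^0\geq\sum_{i\in\K}\delta_i$.

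\textbf{Upper bound.} Assume $P=P_\K^*>0$, and write $p_i$ for $p_i^*$. Since $c_i\alpha^*/v_\K\geq1-\delta_i$, feasibility implies
\[
\sum_{i\in\K}\frac{p_i^2}{1-p_i}\leq\sum_{i\in\K}\frac{\delta_i\,p_i}{1-p_i}.
\]
Let $tP$ be the largest of the team's shares, so that $1/k\leq t\leq1$. The right side is at most $P_\K^0\,tP/(1-tP)$. By Jensen's inequality for the other $k-1$ shares, the left side is at least
\[
\frac{t^2P^2}{1-tP}+\frac{(1-t)^2P^2}{k-1-(1-t)P}.
\]
Hence
\[
\frac{P_\K^0}{P}\geq t+\frac{(1-t)^2}{t}\cdot\frac{1-tP}{k-1-(1-t)P}.
\]
The derivative of the last fraction with respect to $P$ has the sign of $1-kt\leq0$, so the bound remains true with $P$ replaced by $1$ on the right. With $s=\sqrt{k-1}$, we obtain
\begin{align*}
\frac{P_\K^0}{P}&\geq t+\frac{(1-t)^3}{t(k-2+t)}=1-\frac{(1-t)(kt-1)}{t(k-2+t)}\\
&=\frac{2s+1}{(s+1)^2}+\frac{\bigl((s^2+s+1)t-(s+1)\bigr)^2}{(s+1)^2\,t\,(k-2+t)} .
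\end{align*}
The last term is nonnegative, which proves the bound.

\textbf{Sharpness.} Let $v_\K=1$, $c_1=s^2/(s+1)^2$, $c_2=\dots=c_k=1$ and $w_1=\dots=w_m=1$. The vector $p=(s+1,1,\dots,1)/(s^2+s+1)$ has sum $1$, and
\[
\Gamma(p)=\frac1{s+1}+\frac{s}{s+1}=1 .
\]
So $R_\K(1)\geq1$ and $\alpha^*\geq1$. It follows that $Q(\alpha^*)=0$ and $P_\K^*=1$. Under uniform valuations all players bid, and $\alpha^0=(n-1)/(n-1+c_1)$. As $m\to\infty$,
\[
P_\K^0=1-\frac{mc_1}{m+k-1+c_1}\longrightarrow1-c_1=\frac{2s+1}{(s+1)^2}.
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Properties of the mechanism.} Fix a team $\K$ that uses~\eqref{eq:cs}. The transfers cancel, so the mechanism is valid. Define
\[
u_i(x)=\begin{cases}
v_\K+\dfrac{d_i}{T}\sum_{j\in L}d_jx_j&\text{if }i\in H,\\[2mm]
v_\K-\dfrac{d_i}{T}\sum_{j\in H}d_j\min\{x_j,x_j^*\}&\text{if }i\in L,\\[2mm]
v_\K&\text{otherwise.}
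\end{cases}
\]
This rate does not depend on $x_i$, and $u_i(x^*)=v_i^*$. Moreover:
\begin{itemize}
\item if $i\notin H$, then $\pi_i=u_i(x)x_i$ and $u_i(x)\geq v_i^*>0$;
\item if $i\in H$, then $0\leq\pi_i\leq u_i(x)x_i$, and $\pi_i=u_i(x)x_i$ when $x_i\leq x_i^*$.
\end{itemize}
Each $\pi_i$ is thus nonnegative. It is continuous and concave in $x_i$ by~\eqref{eq:cs}, so the mechanism is concave.

A member who is the only bidder in the team has the claim $v_\K x_i$. A small bid is therefore profitable at $x=0$, and every equilibrium has $\alpha>0$.

Let $x$ be an equilibrium. Suppose that $i\in\K$ has $p_i<1$, and that $i\notin H$ or $x_i<x_i^*$. Then the claim of $i$ equals $u_i(x)y$ for all bids $y\geq x_i$ close to $x_i$. The right derivative of $U_i$ is nonpositive, which gives
\begin{equation}\label{eq:foc}
u_i(x)\leq\nu_i(\alpha,p_i).
\end{equation}

\textbf{Claim.} \emph{Whatever mechanisms the other teams use, every equilibrium with $\alpha\leq\alpha^*$ has $p_i\geq p_i^*$ for all $i\in\K$.}

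First let $i\notin H$, and suppose $p_i<p_i^*$. Then $p_i^*>0$, and~\eqref{eq:foc} yields the contradiction
\[
v_i^*\leq u_i(x)\leq\nu_i(\alpha,p_i)<\nu_i(\alpha^*,p_i^*)=v_i^* .
\]
So the claim holds outside $H$. In particular, $x_j\geq\lambda x_j^*$ for all $j\in L$, where $\lambda=\alpha/\alpha^*\leq1$.

Now let $i\in H$. The bound on the bids in $L$ gives
\[
u_i(x)\geq v_\K+\lambda d_i\geq\lambda v_i^* .
\]
Suppose $p_i<p_i^*$. Then $x_i<x_i^*$, so~\eqref{eq:foc} applies and gives
\[
u_i(x)\leq\frac{\alpha\,g_i'(x_i)}{1-p_i}<\frac{\alpha\,g_i'(x_i^*)}{1-p_i^*}=\lambda v_i^* .
\]
This contradiction proves the claim.

\textbf{Part (i).} If $\alpha\leq\alpha^*$, the claim gives $P_\K\geq P_\K^*$. If $\alpha>\alpha^*$, Lemma~\ref{lm:R} gives $P_{\K'}\leq R_{\K'}(\alpha)\leq P_{\K'}^*$ for every other team $\K'$. By~\eqref{eq:alpha},
\[
P_\K\geq1-\sum_{\K'\neq\K}P_{\K'}^*=P_\K^* .
\]

\textbf{Part (ii).} The shares $p_i^*$ are below $1$ and sum to $1$. By Lemma~\ref{lm:neq} and Lemma~\ref{lm:R}(a), $x^*$ is an equilibrium of the contest~\eqref{eq:ui} with valuations $v_i^*$. Under~\eqref{eq:cs}, a bid $y$ against $x_{-i}^*$ earns a claim of at most $v_i^*y$, with equality at $y=x_i^*$. So $x^*$ is also an equilibrium under the cross-subsidy mechanisms.

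Let $x$ be any equilibrium. Lemma~\ref{lm:R}(c) gives $1\leq\sum_\K R_\K(\alpha)$, so $\alpha\leq\alpha^*$. The claim, applied to every team, gives $p_i\geq p_i^*$ for all $i\in\N$, and hence $p=p^*$. Take a team with $P_\K^*>0$. It has a member $i\notin H$ with $p_i^*>0$, because $L$ is nonempty whenever $H$ is. For this member,~\eqref{eq:foc} gives
\[
\nu_i(\alpha^*,p_i^*)=v_i^*\leq u_i(x)\leq\nu_i(\alpha,p_i^*).
\]
Thus $\alpha\geq\alpha^*$, and $x=x^*$.

\textbf{Part (iii).} By (i), each team outside $\mathcal S$ has share at least $P_\K^*$. All shares add up to at most $1$, so the inequality follows from~\eqref{eq:alpha}.

\textbf{Part (iv).} By~\eqref{eq:alpha}, some team $\K$ has $P_\K<P_\K^*$. The only valid mechanism of a one-member team is its cross-subsidy mechanism, so (i) implies $|\K|\geq2$. Let $\K$ switch to~\eqref{eq:cs}. By (i), its share is then at least $P_\K^*$ in every equilibrium. It remains to show that an equilibrium exists.

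We use the following theorem \cite{debreu}: a game with finitely many players, compact intervals as strategy sets, and continuous utilities that are quasiconcave in each player's own strategy has a pure equilibrium. For $\varepsilon>0$, consider the continuous utilities
\[
U_i^\varepsilon(x)=\frac{\pi_i}{\alpha+\varepsilon}-g_i(x_i).
\]
Fix the other bids and let $D$ be their sum. For real $z$, the inequality $U_i^\varepsilon\geq z$ is equivalent to
\[
\pi_i-\bigl(g_i(x_i)+z\bigr)(x_i+D+\varepsilon)\geq0 .
\]
The left side is concave in $x_i$, because $g_i(x_i)$ and $x_ig_i(x_i)$ are convex. So $U_i^\varepsilon$ is quasiconcave in $x_i$.

Choose $M$ so that every $g_i(M)$ exceeds every coordinator's valuation. By validity and nonnegativity, bids above $M$ have negative utility, while the bid $0$ has nonnegative utility. Hence the perturbed game has an equilibrium $x^\varepsilon\in[0,M]^n$, which remains an equilibrium when all bids are allowed. Let $x^\varepsilon\to\bar x$ along a sequence $\varepsilon\to0$.

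Suppose $\bar x=0$. A member of $\K$ who deviates to a fixed bid $y>0$ obtains a utility that tends to $v_\K-g_i(y)$. As $y$ is arbitrary, $\liminf U_i^\varepsilon(x^\varepsilon)\geq v_\K$ for every $i\in\K$. But validity gives $\sum_{i\in\K}U_i^\varepsilon(x^\varepsilon)\leq v_\K$, which contradicts $|\K|\geq2$.

So $\bar x\neq0$, and $U_i^\varepsilon(x^\varepsilon)\to U_i(\bar x)\geq0$ for all $i$. For a deviation $y$ with $(y,\bar x_{-i})\neq0$, the equilibrium inequality passes to the limit by continuity. A deviation that produces the zero profile has utility $0\leq U_i(\bar x)$. Therefore $\bar x$ is an equilibrium. \hfill$\blacksquare$

\end{document}
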